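# Nearly Instance-Optimal Regret for Logistic Bandits, Free of the Gap and the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic bandits with a fixed set of $K$ arms in $\mathbb R^d$. Mason, Jun and Jain (2022) bound the regret after a warmup by roughly $(d\dot\mu_*/\Delta+d^2\kappa_0)\log(K/\delta)$. Here $\Delta$ is the smallest gap, $\dot\mu_*$ is the variance of the best arm, and $1/\kappa_0$ is the smallest variance of an arm. We replace $d\dot\mu_*/\Delta$ by the Graves–Lai constant $c^*$, which is the coefficient in the asymptotic lower bound and can be arbitrarily smaller. We also replace $d^2\kappa_0$ by a design value $W\le d\kappa_0$ that every universally valid warmup must pay. For any model with an intercept, our total regret after the warmup is, with high probability, at most $1+c^*+W$ times logarithmic factors. Neither the horizon nor $\Delta$ appears, even inside the logarithms. Without an intercept there is one more term, which we show cannot be removed. The same algorithm keeps the minimax rate and needs no bound on the unknown parameter.

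## 1 Introduction

In a linear bandit, a learner repeatedly picks an arm from a set $\mathcal X\subset\mathbb R^d$, and the mean reward is linear in the arm. For binary rewards such as clicks, the usual model is instead $y_t\sim\mathrm{Bernoulli}(\mu(x_t^\top\theta_*))$ with $\mu(z)=1/(1+e^{-z})$. An arm then carries information in proportion to its variance, which can be exponentially small in $\|\theta_*\|$.

The bound of Filippi et al. (2010) is proportional to the inverse of the smallest variance. Faury et al. (2020) and Abeille et al. (2021) moved this factor into a lower order term. For $K$ fixed arms, Mason et al. (2022) introduced the algorithm HOMER. After a warmup of regret $R_B$, with probability $1-2\delta$ and up to doubly logarithmic factors, its regret is at most

$$R_B+\min_{\nu\ge0}\Big(T\nu+\frac{d\dot\mu_*}{\Delta\vee\nu}\log\frac K\delta+d\log\frac1{\Delta\vee\nu}\Big)+d\kappa_0\Big(d+\log\frac K\delta\Big).\tag{1}$$

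This bound charges all $d$ directions at the rate of the smallest gap. It also ignores the fact that a clearly suboptimal arm may be the cheapest way to separate two good arms. The asymptotically optimal regret $c^*\log T$ of Graves and Lai (1997) accounts for both effects. To our knowledge, however, the existing guarantees in terms of $c^*$ are asymptotic or have additive terms that grow polynomially in $1/\Delta$ (Dong and Ma 2023; Wagenmaker and Foster 2023). Appendix B reviews this literature.

Our contributions are the following.

**A finite-time bound in terms of $c^*$** (Section 2). We give an algorithm, PACE, whose guarantee implies (1) without its last two terms. In our bound, $d\dot\mu_*/(\Delta\vee\nu)$ appears only inside a logarithm. The main step shows that the design problems a learner faces before it knows the small gaps cost little more than the Graves–Lai program.

**Removing the gap altogether** (Section 3). Phased elimination visits $\log(1/\Delta)$ scales. We replace this scan by a binary search over the geometry of the arm set. The resulting bound on the total regret involves neither $T$ nor, when there is an intercept, $\Delta$.

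**Lower bounds** (Section 4). We give a lower bound for each term in our guarantee, including a finite-time lower bound in terms of $c^*$ on every instance.

## 2 Instance-Dependent Regret for Logistic Bandits

The set $\mathcal X$ has $K\ge2$ arms and, without loss of generality, spans $\mathbb R^d$. The parameter $\theta_*\in\mathbb R^d$ is arbitrary, except that the best arm $x_*$ is unique. The regret is
$$R_T=\sum_{t\le T}\big(\mu(x_*^\top\theta_*)-\mu(x_t^\top\theta_*)\big).$$

**Notations.** Write $z_x=x^\top\theta_*$, $\mu_x=\mu(z_x)$ and $\dot\mu_x=\mu_x(1-\mu_x)$, with the subscript $*$ for $x_*$. Let

$$g_x=z_*-z_x,\quad \Delta_x=\mu_*-\mu_x,\quad \Delta=\min_{x\ne x_*}\Delta_x,\quad \kappa_0=\max_x\frac1{\dot\mu_x},\quad \kappa_1=\max_x\frac{\mu_*}{\mu_x}\le\kappa_0,$$

and let $\mathcal N_\gamma=\{x\in\mathcal X:g_x\le\gamma\}$. We use the norm $\|v\|_{\mathcal X}=\max_x|x^\top v|$ and its dual norm $\|\cdot\|_\circ$. Since $1/\dot\mu(z)=2+e^z+e^{-z}$, we have $\|\theta_*\|_{\mathcal X}\le\log\kappa_0$.

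An *allocation* is a vector $\eta\in[0,\infty)^{\mathcal X}$. Put
$$A(\eta)=\sum_x\eta_xxx^\top,\qquad \|y\|_\eta=\sup\{y^\top v:v^\top A(\eta)v\le1\}.$$
Thus $\|y\|_\eta^2=y^\top A(\eta)^+y$ on the range of $A(\eta)$, and it is infinite elsewhere. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

The *price* of an arm is $p_x=\Delta_x/\dot\mu_x$. The divergence between the Bernoulli laws with logits $z$ and $z+u$ is $\mathrm{kl}(z,z+u)=\int_0^u(u-s)\dot\mu(z+s)\,ds$. Both $\log\mu$ and $\log\dot\mu$ are 1-Lipschitz, so

$$\frac{\min\{g_x,8\}}{16}\le p_x=\frac{\mu_*}{\mu_x}(1-e^{-g_x})\le e^{g_x}-1,\qquad \Delta_x\le\dot\mu_*(e^{g_x}-1),\tag2$$

$$\tfrac13\dot\mu(z)u^2\le\mathrm{kl}(z,z+u)\le\dot\mu(z)u^2\qquad\text{for }|u|\le1.\tag3$$

**Measuring logits.** To *probe* an arm, pull it until both rewards have appeared. Give each pull an independent $\mathrm{Exp}(1)$ duration, and let $\tau_b$ be the total duration up to and including the first reward equal to $b$. The probe outputs $Z=\log(\tau_0/\tau_1)$. This is inverse binomial sampling (DeGroot 1959; Mendo 2024) with the exponential clocks of Huber (2017).

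**Lemma 1.** *A probe of $x$ outputs $Z=z_x+\xi$, where $\mathbb E\xi=0$, $\mathbb E\xi^2=\pi^2/3$, and $\mathbb Ee^{s\xi}\le e^{2s^2}$ for $|s|\le\frac12$. Its regret $Y$ satisfies $\mathbb Ee^{\lambda Y}\le1+2\lambda p_x$ whenever $\lambda\ge0$ and $\lambda p_x\le\frac12$.*

**Experimental design.** Call $v$ *confusing* if $x_*^\top v=0$ and $x^\top v>g_x$ for some arm $x$. With $D_n(v)=\sum_xn_x\mathrm{kl}(z_x,z_x+x^\top v)$, the Graves–Lai constant is

$$c^*=\inf\Big\{\sum_xn_x\Delta_x:\ n\ge0,\ D_n(v)\ge1\text{ for every confusing }v\Big\}.\tag4$$

If an algorithm has $\mathbb ER_T=o(T^a)$ for every $a>0$ and every parameter, then $\liminf_T\mathbb ER_T/\log T\ge c^*$ (Graves and Lai 1997; Combes et al. 2017).

Our second design value is the least price of measuring every logit to unit accuracy:

$$W=\inf\Big\{\sum_x\eta_xp_x:\ xx^\top\preceq A(\eta)\text{ for all }x\in\mathcal X\Big\}.$$

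Some probability vector $\pi$ satisfies $xx^\top\preceq dA(\pi)$ for all $x$ (Kiefer and Wolfowitz 1960). Hence $W\le d\kappa_1$.

The model *has an intercept* if some $u$ satisfies $x^\top u=1$ for all arms. Set $\sigma=0$ in that case, and $\sigma=1/|z_*|\in(0,\infty]$ otherwise. Define

$$\Gamma_0=1+c^*+W,\qquad \omega=\min\Big\{\frac{\dot\mu_*}\Delta,\ \sigma\sqrt{\Gamma_0}\,\log\kappa_0\Big\},\qquad \Gamma=\Gamma_0+\omega.$$

In particular, $\omega=0$ when there is an intercept.

A learner who knows the gaps only to accuracy $\gamma$ must treat the price of $x$ as $p_x+\gamma$. For nonnegative weights $w$, let
$$\mathrm{cost}_w(\eta)=\sum_x\eta_xw_x+\max_{x:\eta_x>0}w_x,$$
with $\mathrm{cost}_w(0)=0$. The second term controls the fluctuations of the regret. The design problem at scale $\gamma$ is

$$\rho(\gamma)=\min\big\{\mathrm{cost}_{p+\gamma}(\eta):\ \|x-x_*\|_\eta\le\gamma\text{ for all }x\in\mathcal N_\gamma\big\}.$$

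A solution of (4) may put an enormous mass on arms whose gaps are far below $\gamma$, so it can be very expensive at these prices. The next lemma shows that this mass can always be replaced.

**Lemma 2.** *Let $\bar\gamma=1/(64\Gamma)$.*

*(a) For $0<\gamma\le8$, we have $\rho(\gamma)\lesssim\min\{d/\gamma,\Gamma\}$.*

*(b) There is an allocation $\bar\eta$ with $\mathrm{cost}_{p+\bar\gamma}(\bar\eta)\lesssim\Gamma$ and $\|x-x_*\|_{\bar\eta}\le g_x$ for all $x\in\mathcal N_{\bar\gamma}$. These arms also satisfy $\|x-x_*\|_\circ\lesssim\Gamma g_x$.*

### 2.1 From priced designs to an algorithm

Like Mason et al. (2022), we treat the warmup as a black box.

**Definition 1.** A warmup is *$(\delta,R_B)$-valid* if, with probability at least $1-\delta$, it stops with regret at most $R_B$ and returns $\hat\theta_0$ with $\|\hat\theta_0-\theta_*\|_{\mathcal X}\le1$.

Their warmups can be used here. Probes give another one.

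**Lemma 3.** *There is a warmup, with inputs $\mathcal X$ and $\delta$ only, that is valid with $R_B\lesssim d\kappa_1\log(K/\delta)$. If $\mathcal X=-\mathcal X$, there is one with $R_B\lesssim d\log(K/\delta)$.*

All later estimation uses the following routine. It takes a set $\mathcal S\subseteq\mathcal X$, widths $s_x\ge0$ of which at most one is zero, and an integer $m$. It also reads the algorithm's current positive weights $w$.

> **Compare$(\mathcal S,s,m)$**
>
> 1. Let $\eta$ minimize $\mathrm{cost}_w$ over allocations on all of $\mathcal X$ that satisfy $\|x-x'\|_\eta\le s_x+s_{x'}$ for distinct $x,x'\in\mathcal S$. Call the minimum the *quote*.
> 2. For $l=1,\dots,m$, probe each arm $x$ an independent $\mathrm{Poisson}(1280\eta_x)$ number of times. Summing over the probes $(x,Z)$ of this batch, set
> $$\tilde\theta_l=\hat\theta_0+A(1280\eta)^+\sum x\,(Z-x^\top\hat\theta_0).$$
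> 3. Delete every $x\in\mathcal S$ for which some $x'\in\mathcal S$ has $\operatorname{median}_l\,(x'-x)^\top\tilde\theta_l>(s_x+s_{x'})/4$. Return the survivors, or $\mathcal S$ if there are none.

Step 1 amounts to one semidefinite program for each possible value of the largest weight.

Algorithm 1 is PACE (Priced Allocation and Cautious Elimination). Because its designs may use eliminated arms, each phase first waits on an active arm. The waiting preserves the minimax rate. The procedure Halve and its budgets $\beta_i$ are defined in Section 3.

> **Algorithm 1: PACE**
>
> Let $\gamma_k=2^{4-k}$ and $m(t)=\lceil8\log(8K^2t/\delta)\rceil$. Set $Q_0=0$ and $i=1$.
>
> Run the warmup. Let $\mathcal X_1=\{x:\max_a(a-x)^\top\hat\theta_0\le3\}$. For $x\notin\mathcal X_1$, set $w_x=\max_a\mu(a^\top\hat\theta_0)/\mu(x^\top\hat\theta_0)$.
>
> For $k=1,2,\dots$, while $|\mathcal X_k|>1$:
>
> 1. Set $w_x=\gamma_k$ for $x\in\mathcal X_k$, leaving the other weights unchanged. Let $\hat\rho_k$ be the quote for $\mathcal X_k$ with $s\equiv\gamma_{k+1}$. Put $b_k=m(k^2)(1+\hat\rho_k)$ and $Q_k=Q_{k-1}+b_k$.
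> 2. *Wait:* pull any one arm $a\in\mathcal X_k$ for $t_k=\lceil b_k/(\gamma_k\dot\mu(a^\top\hat\theta_0))\rceil$ rounds.
> 3. Set $\mathcal X_{k+1}=\mathrm{Compare}(\mathcal X_k,s,m(k^2))$.
> 4. If $Q_k\ge\beta_i$, run $\mathrm{Halve}(\mathcal X_{k+1},i)$ and increase $i$ by one. If Halve returns an arm $c$, set $\mathcal X_{k+1}=\{c\}$.
>
> Once a single arm is left, play it forever.

**Theoretical guarantees.** Our main result is the following.

**Theorem 4.** *Let $\delta\le1/e$, and run PACE with a $(\delta,R_B)$-valid warmup. With probability at least $1-2\delta$, both bounds below hold for all $T$.*

*(i) For every $\nu\ge0$, with $L_\nu=\log\big(\frac K\delta\log(e+\frac{\dot\mu_*}{\Delta\vee\nu})\big)$,*

$$R_T-R_B\ \lesssim\ T\nu+\Gamma\log\Big(1+\frac{d\dot\mu_*}{\Gamma(\Delta\vee\nu)}\Big)L_\nu .$$

*(ii) With $G=K\Gamma\log\kappa_0$,*

$$R_T-R_B\ \lesssim\ \Gamma\,\log K\,\log G\,\log(G/\delta).$$

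**Remark 1.** Since $\Gamma\log(1+u/\Gamma)\le u$, part (i) implies (1) with its last two terms deleted.

The improvement over (1) can be arbitrarily large. Consider the geometry of Lattimore and Szepesvári (2017):
$$\mathcal X=\{e_1,\ e_2,\ (1-\varepsilon,2\varepsilon)\},\qquad\theta_*=e_1,\qquad 0<\varepsilon\le\tfrac25.$$
Every confusing vector has $v_2>\frac12$, so a constant mass on $e_2$ is feasible in (4). Hence $\Gamma\lesssim1$, and PACE with the warmup of Lemma 3 has total regret $O(\log(1/\delta))$, uniformly in $\varepsilon$ and $T$. The bound (1) is at least of order $\min\{\sqrt T,1/\varepsilon\}$.

**Corollary 5.** *Let $T\ge3$. With $\delta=1/T$ and the warmup of Lemma 3,*

$$\mathbb ER_T\lesssim\min\Big\{\sqrt{d\dot\mu_*T\log(KT)},\ \frac{d\dot\mu_*}\Delta\log(KT),\ \Gamma\log K\log G\log(GT)\Big\}+d\kappa_1\log(KT).$$

A short explore-and-test stage, in the manner of Dong and Ma (2023), also recovers the exact asymptotic constant.

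**Proposition 6.** *For a known horizon $T\ge16$, a preliminary stage can be added so that Corollary 5 holds with an extra term $\log T\log\log T$, and $\limsup_T\mathbb ER_T/\log T\le c^*$ on every instance.*

## 3 Halving the Active Set by Zooming

**Intuition from a line.** Take $\theta_*=(0,1)$ and the arms $(1,0)$ and $(1,-2^{-j})$ for $0\le j\le K-2$. Here $\Gamma\lesssim1$, but each phase removes only a bounded number of arms. The phases therefore pay for about $\log(1/\Delta)$ scales. If the width of each arm were proportional to its distance from $x_*$, all scales would be resolved together.

Lemma 2(b) shows that this picture is general. Near $x_*$, gaps and distances agree up to a factor of order $\Gamma\log\kappa_0$. It remains to find the center.

**The procedure.** Halve takes the smallest ball containing more than half of the candidates and acts as if $x_*$ were inside it. If that is true, the survivors lie in a smaller ball, so at most half of the candidates remain. If more than half remain, Halve discards the ball. This inference can be wrong when the budget is too small, so the final candidate is verified. The idea is borrowed from nearest-neighbor search, where separating balls remove the dependence on the spread of a point set (see Har-Peled and Mendel 2006).

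Define

$$M=1+\|\hat\theta_0\|_{\mathcal X},\quad h=1+\lfloor\log_2K\rfloor,\quad J_i=i+\lceil\log_2(8M)\rceil,\quad m_i=m(i^2hJ_i),\quad\beta_i=2^ihJ_im_i.$$

> **Algorithm 2: Halve$(\mathcal A,i)$**
>
> *Subroutine* $\mathrm{Zoom}(\mathcal S,c,r)$, acting on a copy of $\mathcal S$. For $j=1,\dots,J_i$, set $s_x=2^{1-j}M\max\{\|x-c\|_\circ,r\}$. If the quote exceeds $2^i$, leave the loop; otherwise replace $\mathcal S$ by $\mathrm{Compare}(\mathcal S,s,m_i)$. Return the final $\mathcal S$.
>
> Set $\mathcal S=\mathcal A$. While $|\mathcal S|>1$:
>
> 1. Among all $c\in\mathcal S$ and $r\ge0$ for which $\mathcal B=\{x\in\mathcal S:\|x-c\|_\circ\le r\}$ has more than $|\mathcal S|/2$ elements, choose a pair with the smallest $r$.
> 2. Let $\mathcal S'=\mathrm{Zoom}(\mathcal S,c,r)$. If $|\mathcal S'|\le|\mathcal S|/2$, set $\mathcal S=\mathcal S'$. Otherwise set $\mathcal S=\mathcal S\setminus\mathcal B$.
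>
> If $\mathcal S$ is a singleton $\{c\}$ and $\mathrm{Zoom}(\mathcal A,c,0)=\{c\}$, return $c$. Otherwise return nothing.

Call a run of Compare *good* if both of the following hold:

- Its regret is at most $2562\,m\,\mathrm{cost}_p(\eta)$.
- If $x_*\in\mathcal S$, then $x_*$ survives, every survivor has $g_x\le(s_x+s_{x_*})/2$, and every deleted arm has $g_x>s_x/8$.

**Theorem 7.** *Suppose that $\|\hat\theta_0-\theta_*\|_{\mathcal X}\le1$, that $x_*\in\mathcal A$, and that all runs of Compare are good.*

*(i) $\mathrm{Halve}(\mathcal A,i)$ runs Compare at most $hJ_i$ times, each with quote at most $2^i$. It returns $x_*$ or nothing.*

*(ii) Suppose also that $\mathcal A\subseteq\mathcal N_{\bar\gamma}$, that $w_x\lesssim p_x+\bar\gamma$ for all $x$, and that $2^i\ge C_0\Gamma$ for a sufficiently large absolute constant $C_0$. Then it returns $x_*$.*

## 4 On the Necessity of Each Term

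The four parts of the next theorem concern $c^*$, $W$, $\omega$ and $R_B$, in that order.

**Theorem 8.**

*(i) Suppose that an algorithm has $\mathbb E_\theta R_T\le\bar R$ whenever $\|\theta-\theta_*\|_{\mathcal X}\le1$, and that $\ell=\log(T\Delta/(16\bar R))>0$. Then $\mathbb E_{\theta_*}R_T\ge(c^*/12-W)\ell$.*

*(ii) Let $\delta<1/6$. Suppose that, under every parameter $\theta$, a warmup returns $\hat\theta_0$ with $\|\hat\theta_0-\theta\|_{\mathcal X}\le1$ with probability at least $1-\delta$. Then its expected regret under $\theta_*$ is at least $\frac W{18}\log\frac1{6\delta}$.*

*(iii) Let $\mathcal X=\{-1,1\}$ and $\theta_*=\pm a$ with $0<a\le1$. Then $c^*=W=0$, a warmup with $R_B=0$ exists, and $\omega\asymp1/a$. For $T\ge a^{-2}$, every algorithm has $\mathbb ER_T\gtrsim\omega$ for one of the two signs.*

*(iv) For every $S\ge3$ and all sufficiently large $d$, there are an arm set with an intercept and a finite family of parameters, each with $\kappa_1\asymp e^S$ and $\Gamma\lesssim dS^2$, with the following property. For all large $T$, every algorithm has $\mathbb ER_T\gtrsim d\kappa_1/\log^3(d\kappa_1)$ on some member of the family.*

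Part (iv) shows that finding the good arms can be exponentially harder than verifying the best one. The warmup term therefore cannot be absorbed into $\Gamma$.

## References

- Abeille, M.; Faury, L.; Calauzènes, C. 2021. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- Bae, S.; Lee, D. 2026. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- Camilleri, R.; Jamieson, K.; Katz-Samuels, J. 2021. High-dimensional experimental design and kernel bandits. *ICML*.
- Combes, R.; Magureanu, S.; Proutière, A. 2017. Minimal exploration in structured stochastic bandits. *NeurIPS*.
- DeGroot, M. 1959. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*
- Dong, K.; Ma, T. 2023. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
- Dong, S.; Ma, T.; Van Roy, B. 2019. On the performance of Thompson sampling on logistic bandits. *COLT*.
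- Faury, L.; Abeille, M.; Calauzènes, C.; Fercoq, O. 2020. Improved optimistic algorithms for logistic bandits. *ICML*.
- Faury, L.; Abeille, M.; Jun, K.-S.; Calauzènes, C. 2022. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- Fiez, T.; Jain, L.; Jamieson, K.; Ratliff, L. 2019. Sequential experimental design for transductive linear bandits. *NeurIPS*.
- Filippi, S.; Cappé, O.; Garivier, A.; Szepesvári, C. 2010. Parametric bandits: the generalized linear case. *NeurIPS*.
- Graves, T.; Lai, T. L. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Har-Peled, S.; Mendel, M. 2006. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*
- Huber, M. 2017. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*.
- Kiefer, J.; Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canad. J. Math.*
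- Kirschner, J.; Lattimore, T.; Vernade, C.; Szepesvári, C. 2021. Asymptotically optimal information-directed sampling. *COLT*.
- Lattimore, T.; Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Lattimore, T.; Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Lee, C.-W.; Luo, H.; Wei, C.-Y.; Zhang, M.; Zhang, X. 2021. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. *ICML*.
- Lee, J.; Yun, S.-Y.; Jun, K.-S. 2024. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- Madan, V.; Singh, M.; Tantipongpipat, U.; Xie, W. 2019. Combinatorial algorithms for optimal design. *COLT*.
- Mason, B.; Jun, K.-S.; Jain, L. 2022. An experimental design approach for regret minimization in logistic bandits. *AAAI*. arXiv:2202.02407.
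- Mendo, L. 2024. Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.
- Tirinzoni, A.; Pirotta, M.; Restelli, M.; Lazaric, A. 2020. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*.
- Wagenmaker, A.; Foster, D. 2023. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*.
- Wagenmaker, A.; Katz-Samuels, J.; Jamieson, K. 2021. Experimental design for regret minimization in linear bandits. *AISTATS*.

# Supplementary Material

## A Limitations

We do not know whether the factor $\log K\log G$ in Theorem 4(ii) is necessary, and we obtain the exact constant $c^*$ only asymptotically. The terms $\omega$ and $d\kappa_1$ are shown to be necessary on particular families, not on every instance. The constant $c^*$ refers to an unrestricted parameter, so prior knowledge of a norm bound may lower it. Our numerical constants are large, and we make no claim about practical performance.

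## B Related Work

Later work on logistic bandits improved the computational cost (Faury et al. 2022), the dependence on the parameter norm (Lee, Yun and Jun 2024), and the assumptions on changing arm sets (Bae and Lee 2026). These are bounds of order $\sqrt T$ and do not adapt to $c^*$.

For linear bandits, Lattimore and Szepesvári (2017) attain $c^*\log T$ asymptotically. Tirinzoni et al. (2020) and Kirschner et al. (2021) add finite-time guarantees. Lee et al. (2021) prove a high-probability bound of order $c^*\log T\log(TK/\delta)$ plus an instance-dependent remainder. For general model classes, Dong and Ma (2023) are asymptotically optimal, and Wagenmaker and Foster (2023) attain $(1+\varepsilon)c^*\log T$ with lower order terms polynomial in $1/\Delta$.

Several parts of PACE are borrowed. Designs for differences of active arms come from Fiez et al. (2019). Weighting arms by an estimated gap plus the current tolerance comes from Wagenmaker et al. (2021), whose regret bounds still scale with $1/\Delta$. Camilleri et al. (2021) replace rounding by random sampling and robust estimation. The main new ingredients here are Lemma 2 and its use in Halve.

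## C Proofs for Section 2

### C.1 Estimation

**Proof of Lemma 1.** The cumulative durations form a unit-rate Poisson process, marked independently by the rewards. By thinning, $\mu_x\tau_1$ and $(1-\mu_x)\tau_0$ are independent $\mathrm{Exp}(1)$ variables. So $\xi$ is standard logistic, with mean zero and variance $\pi^2/3$. Its log moment generating function is
$$\log\frac{\pi s}{\sin\pi s}=\sum_{k\ge1}\frac{\zeta(2k)}k s^{2k}.$$
After division by $s^2$, this increases in $|s|$ and equals $4\log(\pi/2)<2$ at $s=\frac12$.

The probe has length $N=\max\{N_0,N_1\}$, where $N_b$ is the index of the first reward $b$. A geometric variable with parameter $q\ge2s\ge0$ has moment generating function
$$\frac q{e^{-s}-1+q}\le\frac q{q-s}\le1+\frac{2s}q.$$
Also $e^{sN}-1\le\sum_b(e^{sN_b}-1)$. Hence $\mathbb Ee^{sN}\le1+2s/\dot\mu_x$ for $0\le s\le\dot\mu_x/2$. Take $s=\lambda\Delta_x$. ∎

**Proof of Lemma 3.** Choose arms $a_1,\dots,a_{2d}$, with repetitions allowed, that maximize the determinant of $V=\sum_ja_ja_j^\top$. A standard exchange argument (see Madan et al. 2019) shows that $t=x^\top V^{-1}x\le1$ for every arm $x$. Indeed, the $2d+1$ leverages with respect to $V+xx^\top$ sum to $d$, and deleting a vector multiplies the determinant by one minus its leverage. By maximality, $x$ has the smallest leverage, so $t/(1+t)\le d/(2d+1)<\frac12$.

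Probe each $a_j$ exactly $m=\lceil8\log(4K/\delta)\rceil$ times, and let $\hat\theta_0$ be the least squares estimate. Then
$$x^\top(\hat\theta_0-\theta_*)=\frac1m\sum_{j,l}\alpha_j\xi_{jl},\qquad\alpha_j=x^\top V^{-1}a_j,\qquad\sum_j\alpha_j^2\le1.$$
Chernoff's bound with parameter $m/4$ and a union bound give $\mathbb P(\|\hat\theta_0-\theta_*\|_{\mathcal X}>1)\le2Ke^{-m/8}\le\delta/2$. All prices are at most $\kappa_1$. Lemma 1 with $\lambda=1/(2\kappa_1)$ therefore bounds the regret by $4dm\kappa_1+2\kappa_1\log(2/\delta)$ with probability $1-\delta/2$.

If $\mathcal X=-\mathcal X$, first pull each $a_j$ for $\lceil8\log(8d/\delta)\rceil$ rounds, and replace it by $-a_j$ if its empirical mean is below $\frac12$. This leaves $V$ unchanged. By Hoeffding's inequality, with probability $1-\delta/2$ all the chosen arms have mean at least $\frac14$, and hence price at most 4. Continue as above with $\delta/2$ in place of $\delta$. ∎

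**Lemma 9.** *Suppose $\|\hat\theta_0-\theta_*\|_{\mathcal X}\le1$. Conditionally on the past, a run of Compare is good with probability at least $1-K^2e^{-m/8}$.*

*Proof.* Let $y=x'-x$ for distinct $x,x'\in\mathcal S$. This vector lies in the range of $A(\eta)$. A probe of an arm $a$ satisfies $\mathbb E(Z-a^\top\hat\theta_0)^2\le\pi^2/3+1\le5$. The formulas for compound Poisson sums give $\mathbb E\,y^\top\tilde\theta_l=y^\top\theta_*$ and

$$\operatorname{Var}(y^\top\tilde\theta_l)\le\frac5{1280}\sum_a\eta_a\big(y^\top A(\eta)^+a\big)^2=\frac{\|y\|_\eta^2}{256}.$$

By Chebyshev's inequality, a batch errs by more than $(s_x+s_{x'})/8$ with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-m/8}$.

Suppose that no median errs. A deleted arm then has $g_x\ge z_{x'}-z_x>(s_x+s_{x'})/8$ for some $x'$, so it is not $x_*$. If $x_*\in\mathcal S$, comparing a survivor with $x_*$ gives $g_x\le\frac38(s_x+s_{x_*})$.

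Let $P=\mathrm{cost}_p(\eta)$, and let $Y$ be the regret of the run. If $P=0$, then $Y=0$. Otherwise every probed arm has price at most $P$, and Lemma 1 gives
$$\mathbb Ee^{Y/(2P)}\le\exp\Big(1280m\sum_x\eta_xp_x/P\Big)\le e^{1280m}.$$
So $Y\le2562mP$ except with probability $e^{-m}$. A union bound completes the proof. ∎

### C.2 The design problem at a finite scale

**Lemma 10.** *There is an allocation $\eta$, supported on arms with $p_x\le2\Gamma_0$, such that $\sum_x\eta_xp_x\le2\Gamma_0$, $A(\eta)\succ0$, and*

$$(x^\top v)^2\le g_x^2\,v^\top A(\eta)v\qquad\text{for all }x\in\mathcal X\text{ and }v\perp x_*.\tag5$$

*Proof.* Take $n$ and $\eta^W$ feasible for the programs defining $c^*$ and $W$, each within $\frac12$ of the infimum. Put $\eta'_x=n_x\dot\mu_x+\eta^W_x$. Then $\sum_x\eta'_xp_x\le\Gamma_0$, and $xx^\top\preceq A(\eta')$ for all $x$. In particular, $A(\eta')\succ0$.

Let $v$ be confusing. If $\|v\|_{\mathcal X}\ge1$, then $v^\top A(\eta')v\ge1$. If $\|v\|_{\mathcal X}<1$, then (3) gives $v^\top A(\eta')v\ge D_n(v)\ge1$. Now take any $v\perp x_*$ with $x^\top v\ne0$. The vector $(1+\varepsilon)g_xv/(x^\top v)$ is confusing, and letting $\varepsilon\downarrow0$ proves (5) for $\eta'$.

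The arms with $p_x>2\Gamma_0$ carry total mass at most $\frac12$, so they contribute at most $\frac12A(\eta')$. Delete them and double the remaining mass. The resulting $\eta$ satisfies $A(\eta)\succeq A(\eta')$. ∎

The next lemma is a regularized form of the Kiefer–Wolfowitz argument.

**Lemma 11.** *Let $F\succeq0$, let $q>0$, and let $\mathcal Y\subseteq\mathcal X$ be nonempty. Let $U$ be a subspace of codimension at most $q$ such that $(y^\top v)^2\le v^\top Fv$ for all $y\in\mathcal Y$ and $v\in U$. Then some probability vector $\pi$ on $\mathcal Y$ satisfies $yy^\top\preceq2F+2qA(\pi)$ for all $y\in\mathcal Y$.*

*Proof.* By adding $\varepsilon I$ and using compactness of the simplex, we may assume $F\succ0$. Let $\pi$ maximize $\log\det H$, where $H=F+qA(\pi)$. First-order optimality gives, for every $y\in\mathcal Y$,

$$y^\top H^{-1}y\le\operatorname{tr}\big(H^{-1}A(\pi)\big)=\sum_jv_j^\top A(\pi)v_j,$$

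where $(v_j)$ is any $H$-orthonormal basis. Choose one that extends a basis of $U$.

At most $q$ basis vectors lie outside $U$, and each contributes at most $1/q$. For the others, every $a\in\mathcal Y$ satisfies
$$\sum_{v_j\in U}(a^\top v_j)^2=\max\{(a^\top v)^2:v\in U,\ v^\top Hv\le1\}\le1.$$
Averaging over $\pi$ shows that they contribute at most 1 in total. Hence $y^\top H^{-1}y\le2$. ∎

**Proof of Lemma 2.** Fix $\gamma\le8$. By (2), every arm in $\mathcal N_\gamma$ has $p_x+\gamma\lesssim\gamma$. Apply Lemma 11 with $\mathcal Y=\mathcal N_\gamma$, $F=0$, $U=\{0\}$ and $q=d$. The allocation $8d\gamma^{-2}\pi$ gives every arm of $\mathcal N_\gamma$ norm at most $\gamma/2$. Therefore $\rho(\gamma)\lesssim d/\gamma$.

*Step 1: arms with small gaps matter in few directions.* Take $\eta$ from Lemma 10, and split it as $\eta^N+\eta^F$, the parts on and off $\mathcal N_\gamma$. Write $A=A_N+A_F$ for the corresponding matrices. Off $\mathcal N_\gamma$ we have $p_x\ge\gamma/16$, so

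$$\mathrm{cost}_{p+\gamma}(\eta^F)\lesssim\Gamma_0,\qquad\sum_x\eta^F_x\lesssim\Gamma_0/\gamma.\tag6$$

Choose a basis $(v_j)$ of $x_*^\perp$ that is $A$-orthonormal and diagonalizes the quadratic form $A_N$. Let $\lambda_j=v_j^\top A_Nv_j$. On $\mathcal N_\gamma$ we have $g_x^2\le16\gamma p_x$, so (5) gives

$$\sum_j\lambda_j=\sum_x\eta_x^N\sum_j(x^\top v_j)^2\le\sum_x\eta^N_xg_x^2\le32\gamma\Gamma_0.\tag7$$

Let $U$ be the span of the $v_j$ with $\lambda_j\le\frac12$. Its codimension in $\mathbb R^d$ is at most $q=1+64\gamma\Gamma_0$. On $U$ we have $v^\top Av\le2v^\top A_Fv$, and hence

$$(x^\top v)^2\le2g_x^2\,v^\top A_Fv\qquad\text{for all }x\in\mathcal X\text{ and }v\in U.\tag8$$

*Step 2: scales $\gamma\ge\bar\gamma$.* By (8), Lemma 11 applies with $\mathcal Y=\mathcal N_\gamma$ and $F=2\gamma^2A_F$. The allocation $16\eta^F+8q\gamma^{-2}\pi$ then gives every arm of $\mathcal N_\gamma$ norm at most $\gamma/2$. With (6), we obtain
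$$\rho(\gamma)\lesssim\Gamma_0+q/\gamma\lesssim\Gamma_0+1/\gamma\lesssim\Gamma.$$

*Step 3: part (b).* Suppose first that $\omega=\dot\mu_*/\Delta$. By (2), every $x\in\mathcal N_{\bar\gamma}$ has $\Delta_x\le2\dot\mu_*\bar\gamma<\Delta$. So $\mathcal N_{\bar\gamma}=\{x_*\}$, and we can take $\bar\eta=0$.

Otherwise $\omega=\sigma\sqrt{\Gamma_0}\log\kappa_0$. Apply Step 1 with $\gamma=\bar\gamma$. By (7), $U=x_*^\perp$. Let $u$ be the intercept vector if there is one, and $u=\theta_*/z_*$ if not. In both cases $x_*^\top u=1$ and $|x^\top u-1|=\sigma g_x$ for every arm.

For any $v\in\mathbb R^d$, the vector $\tilde v=v-(x_*^\top v)u$ lies in $U$, and
$$(x-x_*)^\top v=x^\top\tilde v+(x_*^\top v)(x^\top u-1).$$
Applying (8) to $\tilde v$ and using $(a+b)^2\le2a^2+2b^2$ twice gives

$$\big((x-x_*)^\top v\big)^2\le g_x^2\Big[8v^\top A_Fv+\big(8u^\top A_Fu+2\sigma^2\big)(x_*^\top v)^2\Big].$$

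Let $\bar\eta$ be $8\eta^F$ together with mass $8u^\top A_Fu+2\sigma^2$ on $x_*$. The last display says that $\|x-x_*\|_{\bar\eta}\le g_x$.

Since $g_a\le2\log\kappa_0$, (2) gives $g_a^2\lesssim p_a\log^2\kappa_0$ for every arm $a$. Hence

$$u^\top A_Fu\le\sum_a\eta_a^F(2+2\sigma^2g_a^2)\lesssim\Gamma_0/\bar\gamma+\omega^2\lesssim\Gamma^2 .$$

Also $\sigma\le\omega$ and $p_{x_*}=0$. With (6), it follows that $\mathrm{cost}_{p+\bar\gamma}(\bar\eta)\lesssim\Gamma$ and $\sum_x\bar\eta_x\lesssim\Gamma^2$. The latter gives $v^\top A(\bar\eta)v\lesssim\Gamma^2\|v\|_{\mathcal X}^2$, and so $\|x-x_*\|_\circ\lesssim\Gamma g_x$. This proves (b).

For $\gamma\le\bar\gamma$, the allocation $\bar\eta$ is feasible for $\rho(\gamma)$. This completes (a). ∎

### C.3 Regret bound

**Proof of Theorem 4.** Condition on a successful warmup. Phase $k$ runs Compare once in line 3, with $m(k^2)$ batches. The $i$-th call of Halve runs it at most $hJ_i$ times, with $m(i^2hJ_i)$ batches. By Lemma 9, all runs are good except with probability at most $2\sum_k\delta/(8k^2)<\delta$. Assume that they are.

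*The weights track the prices.* The warmup guarantee gives $x_*\in\mathcal X_1\subseteq\mathcal N_5$, and $g_x>1$ for $x\notin\mathcal X_1$. By induction, using goodness and Theorem 7(i), we have $x_*\in\mathcal X_k\subseteq\mathcal N_{\gamma_k}$. We claim that throughout phase $k$,

$$w_x\asymp p_x+\gamma_k\qquad\text{for all }x\in\mathcal X.\tag9$$

There are three cases, and each uses (2).

- If $x\in\mathcal X_k$, then $p_x\lesssim\gamma_k=w_x$.
- If $x$ was deleted in phase $j<k$, then $\gamma_j/16<g_x\le\gamma_j$. So $p_x\asymp\gamma_j=w_x\ge\gamma_k$.
- If $x\notin\mathcal X_1$, then $p_x\asymp\mu_*/\mu_x\ge1$, and $w_x$ is within a factor $e^2$ of $\mu_*/\mu_x$.

Four times an optimal allocation for $\rho(\gamma_k)$ is feasible for the design in phase $k$. Hence (9) and Lemma 2(a) give

$$b_k\lesssim m(k^2)\min\{d2^k,\Gamma\}.\tag{10}$$

*The regret is controlled by $Q_k$.* The arm $a$ used for waiting has $\dot\mu(a^\top\hat\theta_0)\asymp\dot\mu_*$ and $\Delta_a\lesssim\gamma_k\dot\mu_*$. Thus

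$$b_k\asymp\gamma_k\dot\mu_*t_k,\tag{11}$$

and the waiting in phase $k$ has regret $\lesssim b_k$. By goodness and (9), line 3 also has regret $\lesssim b_k$, and the $i$-th call of Halve has regret $\lesssim\beta_i$. Since $\beta_{i+1}\ge2\beta_i$, the calls made in the first $k$ phases satisfy $\sum_i\beta_i\le2Q_k$. The first $k$ phases therefore have total regret $\lesssim Q_k$.

*Part (i).* Let $k\ge0$ be the number of phases whose waiting is complete at time $T$. Every later pull up to time $T$ either has zero regret or belongs to the waiting of phase $k+1$. If that phase is run, those pulls have regret $\lesssim\min\{b_{k+1},T\gamma_{k+1}\dot\mu_*\}$.

Call a phase $j$ that is run *early* if $\gamma_j\dot\mu_*>\nu$, and *late* otherwise. By (11), the late phases $j\le k$ satisfy $\sum_jb_j\lesssim\nu\sum_jt_j\le\nu T$. Consequently

$$R_T-R_B\lesssim T\nu+\sum_{j\text{ early}}b_j .$$

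Phase $j$ is run only if $|\mathcal X_j|\ge2$, which implies $\Delta\lesssim\gamma_j\dot\mu_*$. Early phases therefore have $2^j\lesssim\dot\mu_*/(\Delta\vee\nu)$ and $m(j^2)\lesssim L_\nu$. The inequality $\min\{2u,1\}\le4\log\frac{1+2u}{1+u}$, applied at $u=d2^{j-1}/\Gamma$, telescopes to
$$\sum_{j\le j_0}\min\{d2^j,\Gamma\}\le4\Gamma\log(1+d2^{j_0}/\Gamma).$$
Combine this with (10) and with $\log(1+Cu)\le C\log(1+u)$ for $C\ge1$. This proves (i).

*Part (ii).* Let $i_*$ be the least $i$ with $2^i\ge\max\{C_0,1024\}\Gamma$. Then $i_*\le J_{i_*}\lesssim\log G$, because $M\le2+\log\kappa_0$. Hence

$$\beta_{i_*}\lesssim\Gamma\log K\log G\log(G/\delta).$$

There is at most one call of Halve per phase, so call $i_*$ can occur only in a phase $k\ge i_*$. There $\gamma_k\le\bar\gamma$. By (9) and Theorem 7(ii), the call returns $x_*$, after which there is no further regret.

Since $Q_k\ge k$, fewer than $\beta_{i_*}$ phases have $Q_k<\beta_{i_*}$. Every subsequent phase calls Halve, so there are at most $i_*$ subsequent phases. Their indices are at most $\beta_{i_*}+i_*$, and (10) gives $b_k\lesssim\Gamma\log(G/\delta)$ for each. The final value of $Q_k$ is therefore $\lesssim\beta_{i_*}+i_*\Gamma\log(G/\delta)$, which proves (ii). ∎

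**Proof of Corollary 5.** The failure event contributes at most 2 to the expected regret. For $\nu\ge1/T$ we have $L_\nu\lesssim\log(KT)$. The first bound follows from Theorem 4(i) and Remark 1 with $\nu=\max\{1/T,\sqrt{d\dot\mu_*\log(KT)/T}\}$. The second follows with $\nu=1/T$. The third is Theorem 4(ii). ∎

**Proof of Proposition 6.** Let $\ell=\log T$ and $\varepsilon=(\log\ell)^{-1/2}$. The preliminary stage has three steps.

1. Pull every arm $\lceil\sqrt\ell\rceil$ times. Fit $\hat\theta$ to the empirical logits by least squares, and let $\hat x$ and $\hat\Delta_x$ be its best arm and its gaps. Define
$$\mathrm{Alt}=\{\theta:x^\top\theta\ge\hat x^\top\theta\text{ for some }x\ne\hat x\},\qquad\hat D_n(\theta)=\sum_xn_x\mathrm{kl}(x^\top\hat\theta,x^\top\theta).$$
2. Choose $\eta\in[\varepsilon,1/\varepsilon]^{\mathcal X}$ minimizing $\sum_x\eta_x\hat\Delta_x$ subject to $\hat D_\eta\ge1+\varepsilon$ on $\mathrm{Alt}$. Pull each arm $N_x=\lceil\ell\eta_x\rceil$ more times.
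3. Commit to $\hat x$ if, on these new data, the log-likelihood ratio of $\hat\theta$ against every $\theta\in\mathrm{Alt}$ is at least $\ell$.

If a step is undefined, the test fails, or the stage would exceed $\ell\log\ell$ rounds, start the algorithm of Corollary 5.

If $\hat x\ne x_*$, then $\theta_*\in\mathrm{Alt}$. The likelihood ratio against $\theta_*$ has mean one, so a wrong commitment has probability at most $1/T$. This proves the finite-time claim.

Now fix the instance and let $T\to\infty$, allowing constants to depend on the instance. By Hoeffding's inequality, the empirical means in both samples are within $\ell^{-1/5}$ of the true means, except with probability $O(e^{-2\ell^{1/10}})$. The exceptional event contributes $O(1)$ to the expected regret. Outside it, $\hat\theta=\theta_*+O(\ell^{-1/5})$ and $\hat x=x_*$.

Fix $\alpha>0$. Slightly enlarging a near-optimal solution of (4) gives a strictly positive $n$ and an $\alpha'>0$ such that $\sum_xn_x\Delta_x\le c^*+\alpha$ and $D_n\ge1+2\alpha'$ on confusing vectors.

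We claim that $D_n(\theta-\theta_*)>1+\alpha'$ on $\mathrm{Alt}$ once $n_{x_*}$ is a large enough constant. If not, coercivity of $D_n$ gives a limit point $v$ of counterexamples as $n_{x_*}\to\infty$. It has $x_*^\top v=0$, $x^\top v\ge g_x$ for some $x\ne x_*$, and $D_n(v)\le1+\alpha'$. This is impossible, because $tv$ is confusing for every $t>1$.

By coercivity and continuity in $\hat\theta$, this $n$ is feasible in step 2 for large $T$. The stage therefore has regret at most $(c^*+\alpha+o(1))\ell$. Its length is $O(\ell/\varepsilon)=o(\ell\log\ell)$.

It remains to check that the test succeeds. With $\bar y_x$ the new empirical means, the log-likelihood ratio is

$$\hat D_N(\theta)+\sum_xN_x\big(\bar y_x-\mu(x^\top\hat\theta)\big)x^\top(\hat\theta-\theta).$$

The sum is $O(\ell^{4/5}\varepsilon^{-1}\|\theta-\hat\theta\|_{\mathcal X})$. On $\mathrm{Alt}$, the distance $\|\theta-\hat\theta\|_{\mathcal X}$ is bounded away from zero, so (3) and convexity give $\hat D_N(\theta)=\Omega(\varepsilon\ell\|\theta-\hat\theta\|_{\mathcal X})$. The ratio is thus at least $(1-o(\varepsilon))(1+\varepsilon)\ell\ge\ell$ for large $T$. Letting $\alpha\downarrow0$ finishes the proof. ∎

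## D Proof for Section 3

**Proof of Theorem 7.** (i) Either branch of the loop at least halves $|\mathcal S|$, whatever the observations. So Zoom is called at most $h$ times, including the final call, and it enforces the bound on the quotes. Good runs never delete $x_*$. The final call can therefore return $\{c\}$ only if $c=x_*$.

(ii) By Lemma 2(b), we can choose $C_0$ so that
$$\mathrm{cost}_w(4\bar\eta)\le2^i\qquad\text{and}\qquad\|x-x_*\|_\circ\le2^ig_x\quad\text{for all }x\in\mathcal A.$$

*Claim.* If $x_*\in\mathcal S\subseteq\mathcal A$ and $\|x_*-c\|_\circ\le r$, then every arm returned by $\mathrm{Zoom}(\mathcal S,c,r)$ is within distance $r/3$ of $x_*$.

To prove it, put $r_x=\max\{\|x-c\|_\circ,r\}$ and $s^{(j)}_x=2^{1-j}Mr_x$. Note that $r_{x_*}=r\le r_x$. We show by induction that iteration $j$ is carried out and leaves only arms with $g_x\le s_x^{(j)}$.

For $j=0$, we have $g_x\le M\|x-x_*\|_\circ\le2Mr_x$, since $M\ge\|\theta_*\|_{\mathcal X}$. Given the statement for $j-1$, any two remaining arms satisfy

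$$\|x-x'\|_{4\bar\eta}\le\tfrac12(g_x+g_{x'})\le s_x^{(j)}+s_{x'}^{(j)} .$$

So $4\bar\eta$ is feasible, the quote is at most $2^i$, and Compare is run. Its survivors have $g_x\le\frac12(s^{(j)}_x+s^{(j)}_{x_*})\le s_x^{(j)}$. This completes the induction.

Since $2^{J_i}\ge8M2^i$, every returned arm satisfies

$$\|x-x_*\|_\circ\le2^ig_x\le\tfrac14r_x\le\tfrac14\big(\|x-x_*\|_\circ+r\big),$$

and the claim follows.

Now consider an iteration of the loop in which $x_*\in\mathcal S$. The ball $\mathcal B$ contains at least two arms, so $r>0$. If $x_*\in\mathcal B$, the claim places $\mathcal S'$ in a ball of radius $r/3<r$ centered at $x_*\in\mathcal S$. By minimality of $r$, we get $|\mathcal S'|\le|\mathcal S|/2$, so the first branch is taken and $x_*$ is kept. If $x_*\notin\mathcal B$, both branches keep $x_*$.

The loop therefore ends with $\mathcal S=\{x_*\}$. The claim with $c=x_*$ and $r=0$ shows that the final call returns $\{x_*\}$. ∎

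## E Proofs for Section 4

We use two standard facts (Lattimore and Szepesvári 2020, Lemma 15.1 and Theorem 14.2). First, if $N_x$ is the expected number of pulls of $x$ under $\theta_*$ within a fixed horizon, then the divergence between the laws of the history under $\theta_*$ and $\theta_*+v$ is $D_N(v)$. Second, any laws $P,P'$ and any event $E$ satisfy $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

If $\eta^W$ is feasible for $W$ and $n^W_x=\eta^W_x/\dot\mu_x$, then

$$D_{n^W}(v)\ge\tfrac1{12}\qquad\text{whenever }\|v\|_{\mathcal X}\ge\tfrac12.\tag{12}$$

Indeed, shrinking $v$ to norm $\frac12$ can only decrease the left side, and then (3) applies.

**Proof of Theorem 8.** (i) Let $v$ be confusing with $\|v\|_{\mathcal X}\le\frac12$, and let $x$ satisfy $x^\top v>g_x$. Then $g_x<\frac12$. Under $\theta_*+2v$, the arm $x_*$ has gap at least
$$\mu(z_*+g_x)-\mu(z_*)\ge e^{-g_x}\Delta_x\ge\Delta/2.$$
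Apply the two facts to the event that $x_*$ is pulled at most $T/2$ times. This gives $2\bar R\ge\frac{T\Delta}8e^{-D_N(2v)}$, that is, $D_N(2v)\ge\ell$. By (3), $D_N(v)\ge\ell/12$.

Together with (12), this shows that $12(N/\ell+n^W)$ is feasible in (4). Taking the infimum over $\eta^W$ gives $c^*\le12(\mathbb E_{\theta_*}R_T/\ell+W)$.

(ii) Let $E$ be the event that the warmup stops by time $t$ with $\|\hat\theta_0-\theta_*\|_{\mathcal X}\le1$. Choose $t$ so that $\mathbb P_{\theta_*}(E)\ge1-2\delta$, and let $N$ count the warmup's expected pulls up to time $t$.

If $\|v\|_{\mathcal X}=3$, then $\mathbb P_{\theta_*+v}(E)\le\delta$, so $D_N(v)\ge\log\frac1{6\delta}$. For $|u|\le3$ we have
$$\mathrm{kl}(z,z+u)\le\dot\mu(z)(e^{|u|}-1-|u|)\le2\dot\mu(z)u^2.$$
By homogeneity, $\sum_xN_x\dot\mu_x(x^\top v)^2\ge\frac1{18}\|v\|_{\mathcal X}^2\log\frac1{6\delta}$ for every $v$. Hence $\eta_x=18N_x\dot\mu_x/\log\frac1{6\delta}$ is feasible for $W$, which is the assertion.

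(iii) No vector is confusing, so $c^*=0$. Unit mass on $x_*$ shows that $W=0$. The estimate $\hat\theta_0=0$ is valid without any pulls. Also $\Delta\asymp a=|z_*|$, which gives $\omega\asymp1/a$.

One pull contributes divergence at most $a^2/2$ between the two parameters. Over $T_0=\lceil a^{-2}\rceil$ rounds the divergence is at most 1. The two expected regrets therefore sum to at least $T_0\Delta/(4e)\gtrsim1/a$.

(iv) We hide the good arms among nearly orthogonal directions, as do Dong, Ma and Van Roy (2019). Let
$$H=\lceil de^S\rceil,\qquad\alpha=2\sqrt{\log H/(d-1)},$$
and take $d$ so large that $(S+2)\alpha\le1$. By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_H\in\{\pm(d-1)^{-1/2}\}^{d-1}$ with $|u_i^\top u_j|\le\alpha$ for $i\ne j$.

Cluster $j$ consists of the arms $(1,Su_j+y)$ with $y\in\{0,e_1,\dots,e_{d-1},2u_j\}$. Let $\theta_i=(-S,u_i)$. Under $\theta_i$, cluster $i$ has logits $0$, $\pm(d-1)^{-1/2}$ and $2$. All other logits are within $(S+2)\alpha$ of $-S$. So $\kappa_1\asymp e^S$, and every suboptimal arm has $g_x\ge1$.

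Write $a_0=(1,Su_i)$ and $a_l=(1,Su_i+e_l)$. Every arm $x$ equals $a_0+(0,y)$ with $\|y\|_2\le2S+2$. Hence

$$(x^\top v)^2\le2(a_0^\top v)^2+2(2S+2)^2\sum_l\big((a_l-a_0)^\top v\big)^2 .$$

The arms of cluster $i$ have bounded prices, so $W\lesssim dS^2$. Every confusing vector has $\|v\|_{\mathcal X}\ge1$, so (12) gives $c^*\le12W$. Since $\omega=0$, we obtain $\Gamma\lesssim dS^2$.

Let $T_0=\lfloor e^S/(16(S+2)^2\alpha^2)\rfloor$, so that $1\le T_0\le H/16$. Under $\theta_0=(-S,0)$, some cluster $i$ is pulled at most $\frac1{16}$ times in expectation during the first $T_0$ rounds. Consider the divergence from $\theta_0$ to $\theta_i$ over these rounds. A pull in cluster $i$ contributes at most 3. By (3), any other pull contributes at most $e^{-S}(S+2)^2\alpha^2$. The total is at most $\frac14$.

By Pinsker's inequality, the probability under $\theta_i$ of pulling cluster $i$ in these rounds is at most $\frac1{16}+\sqrt{1/8}<\frac12$. For every $T\ge T_0$, therefore,

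$$\mathbb E_{\theta_i}R_T\gtrsim T_0\gtrsim\frac{de^S}{S^2\log H}\gtrsim\frac{d\kappa_1}{\log^3(d\kappa_1)}.\qquad∎$$
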